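\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}

\newcommand{\real}{\mathbb{R}}
\newcommand{\combset}{\mathcal{C}}
\newcommand{\simplex}[1]{\mathcal{P}^{#1}}
\newcommand{\relaxset}{\operatorname{relax}(\mathcal{C})}
\newcommand{\oracle}{\mathcal{B}}
\newcommand{\cb}{\bar{\bm{c}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{An elementary proof of the iteration bound\\
for metarounding by ERLPBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Metarounding turns a fractional point into a random combinatorial object by
repeated calls to an approximation algorithm. Mitsuboshi, Hatano, and Takimoto
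proved that their metarounding algorithm stops within
$O(M^2D_\infty^2\ln(n)/\epsilon^2)$ iterations. We give a short proof of this
theorem, for the same algorithm, from Jensen's inequality and the bound
$e^z\le 1+z+z^2$ on $[0,1]$. The proof also shows that the dependence on
$MD_\infty$ is linear up to a logarithm.
\end{abstract}

\section{Introduction}
Many online problems ask for a sequence of discrete decisions, such as routes,
rankings, or covers, whose costs become known only afterwards. Encode the
decisions as a finite set $\combset\subset\{0,1,2,\dots\}^n$. In round $t$, a
player commits to $\bm{c}_t\in\combset$, observes $\bm{\ell}_t\in[0,1]^n$, and
pays $\bm{c}_t\cdot\bm{\ell}_t$. When the offline problem can be solved only up
to a factor $\alpha\ge1$, the player is judged by the $\alpha$-regret
\[
  \sum_{t=1}^T\bm{c}_t\cdot\bm{\ell}_t
  -\alpha\min_{\bm{c}\in\combset}\sum_{t=1}^T\bm{c}\cdot\bm{\ell}_t .
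\]

Fujita et al.~\cite{fujita} control this quantity by running an online
algorithm on a convex relaxation of $\combset$ and applying
metarounding~\cite{carr} to each point $\bm{x}$ it proposes. This replaces
$\bm{x}$ by a random $\bm{c}\in\combset$ with
$\mathbb{E}[\bm{c}]\le(\alpha+\epsilon)\bm{x}$ in every coordinate.
Mitsuboshi et al.~\cite{mht} designed a metarounding algorithm modeled on
ERLPBoost~\cite{erlp}. Their main theorem~\cite[Theorem~2]{mht} bounds its
number of iterations by $O(W^2\ln(n)/\epsilon^2)$, where
\[
  W=MD_\infty,\qquad M=\max_i \frac1{x_i},\qquad
  D_\infty=\max_{\bm{c}\in\combset}\|\bm{c}\|_\infty .
\]
They dualize a linear program, bound the dual variables, regularize by the
entropy, and dualize again. Strong convexity of the entropy makes the resulting
objective smooth. Smoothness gives a Frank-Wolfe recurrence, which is solved by
induction along a schedule of step sizes.

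This paper proves the theorem directly. We move toward a new combinatorial
vector in two stages: we \emph{add} a multiple of it to the current point, and
then \emph{rescale}. The addition multiplies a sum of exponentials by an
explicit factor, which the approximation algorithm keeps small. By Jensen's
inequality, the rescaling creates no error term.

This has two benefits. First, the analysis becomes one chain of scalar
inequalities and a telescoping sum. It needs no duality, gradients, or
smoothness, and it does not use Pinsker's inequality or Hoeffding's lemma in
their place. Second, the only error term is proportional to the cost of the new
vector. The same chain therefore gives a bound that is nearly linear in $W$.
Table~\ref{tab} compares the analyses.

\begin{table}[h]
\centering
\caption{Iteration bounds for Algorithm~\ref{alg}, for $\epsilon\le W$.}
\label{tab}
\begin{tabular}{lll}
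\toprule
Analysis & Main tools & Iterations\\
\midrule
Mitsuboshi et al.~\cite{mht} & conjugacy, strong convexity, smoothness
  & $O(W^2\ln(n)/\epsilon^2)$\\
Theorem~\ref{thm} & Jensen's inequality, $e^z\le1+z+z^2$
  & $O(W^2\ln(n)/\epsilon^2)$\\
Corollary~\ref{cor} & the same
  & $O\bigl(W(\alpha+\epsilon\ln\frac{2W}{\epsilon})\ln(n)/\epsilon^2\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminary}
Let $n\ge2$, and write $\simplex{m}$ for the set of probability vectors in
$\real^m$. Inequalities between vectors are coordinatewise. Fix a convex set
$\relaxset\supset\combset$ and an accuracy $\epsilon>0$. The setting is that
of~\cite{mht}.

\begin{definition}[Relax-based $\alpha$-approximation algorithm]
Such an algorithm answers each query $\bm{\ell}\in\real_+^n$ with some
$\bm{c}\in\combset$ for which
$\bm{c}\cdot\bm{\ell}\le\alpha\,\bm{y}\cdot\bm{\ell}$ holds for every
$\bm{y}\in\relaxset$.
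\end{definition}

\begin{assumption}
We can call a relax-based $\alpha$-approximation algorithm $\oracle$, possibly
without knowing $\alpha$. The input $\bm{x}\in\relaxset$ has positive entries.
\end{assumption}

Positivity is also assumed in~\cite{mht}; Section~\ref{sec:more} explains how to
handle zero entries.

\begin{definition}[$\beta$-metarounding]
A random $\bm{c}\in\combset$ is a $\beta$-metarounding of $\bm{x}$ if
$\mathbb{E}[\bm{c}]\cdot\bm{\ell}\le\beta\,\bm{x}\cdot\bm{\ell}$ for every
$\bm{\ell}\in\real_+^n$, or equivalently, if
$\mathbb{E}[\bm{c}]\le\beta\bm{x}$.
\end{definition}

\section{Related Work}
Carr and Vempala~\cite{carr} introduced metarounding and implemented it with the
ellipsoid method. Fujita et al.~\cite{fujita} used boosting instead and obtained
$O(W^2n^2\ln(n)/\epsilon^2)$ iterations. The factor $n^2$ was removed
in~\cite{mht}, which is the source of the algorithm and the stopping rule
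studied here.

\subsection{Boosting and Frank-Wolfe algorithms}
ERLPBoost~\cite{erlp} is totally corrective: it re-optimizes the weights of all
hypotheses in every iteration. Its analysis, like that of Shalev-Shwartz and
Singer~\cite{sss} for a related algorithm, uses duality to reach a quadratic
recurrence for the optimality gap. Mitsuboshi et al.~\cite{bfw} interpret both
methods as Frank-Wolfe algorithms~\cite{fw,jaggi}, and the proof in~\cite{mht}
follows that interpretation. We keep two classical devices from this line of
work. One is to compare the re-optimized point with a point on a segment. The
other is to use a step proportional to the gap and track the reciprocal of the
gap.

\subsection{Fractional packing algorithms}
Metarounding is a fractional packing problem of width at most $W$. The
exponential potential, and the estimate for it that gives linear dependence on
the width, are standard in this area; see Plotkin et al.~\cite{pst} and
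Young~\cite{young}. Indeed, \cite[Section~7]{young} already implies that
\emph{some} algorithm performs metarounding with $O(W^2\ln(n)/\epsilon^2)$ calls,
and it also gives bounds linear in the width. For the maximization version,
Elbassioni et al.~\cite{emr} obtain a bound that is independent of the width and
nearly linear in $n$.

Young's short proof uses the fact that his weights are products over all past
answers. This fails for the algorithm of~\cite{mht}, which recomputes its weights
from scratch. Our contribution is the add-and-rescale argument of
Lemma~\ref{lem:progress}, which carries the packing estimate over to that
algorithm.

\section{Main idea}
For $\bm{c}\in\combset$, put $\cb=(c_1/x_1,\dots,c_n/x_n)\in[0,W]^n$. We seek a
convex combination of such vectors whose largest entry is at most
$\alpha+\epsilon$. Algorithm~\ref{alg} replaces the largest entry by the
potential
\[
  \Phi(\bm{v})=\frac1\eta\ln\Bigl(\frac1n\sum_{i=1}^n e^{\eta v_i}\Bigr),
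  \qquad \eta=\frac{2\ln n}{\epsilon}.
\]

\begin{algorithm}[t]
\caption{Metarounding by ERLPBoost~\cite{mht}}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bm{x}$, $\epsilon$, and $\oracle$.
\STATE Choose $\bm{p}_0\ge\bm{0}$ with $\|\bm{p}_0\|_1\le1$, and put
  $F_0=\infty$.
\FOR{$k=0,1,2,\dots$}
  \STATE Let $\bm{c}_{k+1}$ be the answer of $\oracle$ to
    $\bm{\ell}_k=(p_{k,1}/x_1,\dots,p_{k,n}/x_n)$.
  \STATE Put $g_k=\max_{0\le j\le k}\bm{p}_j\cdot\cb_{j+1}$ and
    $\epsilon_k=F_k-g_k$.
  \STATE If $\epsilon_k\le\epsilon/2$, put $K=k$ and leave the loop.
  \STATE Let $\bm{v}_{k+1}$ minimize $\Phi$ over the convex hull of
    $\cb_1,\dots,\cb_{k+1}$, and put $F_{k+1}=\Phi(\bm{v}_{k+1})$.
  \STATE Define $\bm{p}_{k+1}\in\simplex{n}$ by
    $p_{k+1,i}\propto e^{\eta v_{k+1,i}}$.
\ENDFOR
\ENSURE A distribution $\bm{\lambda}^\star\in\simplex{K+1}$ minimizing the
  largest entry of $\sum_j\lambda_j\cb_j$.
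\end{algorithmic}
\end{algorithm}

This is Algorithm~1 of~\cite{mht} with its objective written out.\footnote{%
In~\cite{mht}, the objective is
$H^\star(\bm{v})=\max_{\bm{q}\in\simplex{n}}
\{\bm{q}\cdot\bm{v}-\frac1\eta\sum_iq_i\ln(nq_i)\}$,
and the weight vector $\bar{\bm{\ell}}$ is the maximizer. For
$\bm{p}\in\simplex{n}$ with $p_i\propto e^{\eta v_i}$, the expression in braces
equals $\Phi(\bm{v})-\frac1\eta\sum_iq_i\ln(q_i/p_i)$. The last sum is
nonnegative and vanishes only at $\bm{q}=\bm{p}$. Hence $H^\star=\Phi$ and
$\bar{\bm{\ell}}=\bm{p}$. The pseudocode in~\cite{mht} prints $c_i/M$ for
$\bar c_i$; we follow the definition $c_i/x_i$ used in its text and proofs.}
The start used there, $\bm{p}_0=\bm{x}/n$, meets our normalization whenever
$\|\bm{x}\|_1\le n$. The normalization serves only to ensure $g_0\le\alpha$.
Lemma~\ref{lem:progress} and Theorem~\ref{thm} hold for every
$\bm{p}_0\ge\bm{0}$.

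\subsection{The potential}
We need two properties of $\Phi$.

\begin{proposition}\label{prop}
For all $\bm{v}\in\real^n$ and $s\ge0$,
\[
  \textup{(a)}\ \ \max_iv_i-\frac\epsilon2\le\Phi(\bm{v})\le\max_iv_i,
  \qquad\qquad
  \textup{(b)}\ \ (1+s)\,\Phi\Bigl(\frac{\bm{v}}{1+s}\Bigr)\le\Phi(\bm{v}).
\]
\end{proposition}
\begin{proof}
The mean of $n$ positive numbers lies between $1/n$ times their maximum and
their maximum, which gives (a). Jensen's inequality for $y\mapsto y^{1+s}$ gives
$\bigl(\frac1n\sum_ie^{\eta v_i/(1+s)}\bigr)^{1+s}\le\frac1n\sum_ie^{\eta v_i}$,
which is (b).
\end{proof}

Property (a) shows that the output is correct.

\begin{lemma}\label{lem:correct}
We have $g_k\le\alpha$ in every iteration. If Algorithm~\ref{alg} stops, then
$\sum_j\lambda_j^\star\bm{c}_j\le(\alpha+\epsilon)\bm{x}$.
\end{lemma}
\begin{proof}
Since $\bm{x}\in\relaxset$, every answer satisfies
$\bm{p}_j\cdot\cb_{j+1}=\bm{\ell}_j\cdot\bm{c}_{j+1}
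\le\alpha\,\bm{\ell}_j\cdot\bm{x}\le\alpha$. At termination, (a) gives
$\max_iv_{K,i}\le F_K+\epsilon/2\le g_K+\epsilon\le\alpha+\epsilon$.
The combination chosen for the output is at least as good as $\bm{v}_K$.
\end{proof}

\subsection{The iteration bound}
Call an iteration $k\ge1$ \emph{active} if the algorithm reaches it and does not
stop there. By $g_k\ge0$ and (a), an active iteration satisfies
\begin{equation}\label{eq:range}
  \epsilon/2<\epsilon_k\le F_k\le W,
  \qquad\text{and hence}\qquad \eta W>\ln n>1/2 .
\end{equation}

\begin{lemma}\label{lem:progress}
If iterations $k$ and $k+1$ are active, then
$\displaystyle\frac1{\epsilon_{k+1}}\ge\frac1{\epsilon_k}+\frac1{6\eta WF_k}$.
\end{lemma}
\begin{proof}
Put $s=\epsilon_k/(2\eta WF_k)$ and $z_i=\eta s\,\bar c_{k+1,i}$.
By~\eqref{eq:range}, we have $0<s\le1$ and $0\le z_i\le\epsilon_k/(2F_k)\le1$.
The point $(\bm{v}_k+s\cb_{k+1})/(1+s)$ lies in the convex hull over which
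$\bm{v}_{k+1}$ minimizes $\Phi$. Therefore
\begin{align*}
  (1+s)F_{k+1}
  &\le\Phi(\bm{v}_k+s\cb_{k+1})
    &&\text{by Proposition~\ref{prop}(b)}\\
  &=F_k+\frac1\eta\ln\sum_ip_{k,i}\,e^{z_i}
    &&\text{as }p_{k,i}\propto e^{\eta v_{k,i}}\\
  &\le F_k+s\Bigl(1+\frac{\epsilon_k}{2F_k}\Bigr)\,\bm{p}_k\cdot\cb_{k+1}
    &&\text{as }e^{z_i}\le1+(1+z_i)z_i\text{ and }\ln(1+y)\le y\\
  &\le F_k+s\,g_k+s\,\epsilon_k/2
    &&\text{as }\bm{p}_k\cdot\cb_{k+1}\le g_k\le F_k .
\end{align*}
Subtracting $(1+s)g_k$ and using $g_{k+1}\ge g_k$, we get
$(1+s)\epsilon_{k+1}\le(1+s/2)\epsilon_k$. Hence
\[
  \frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}
  \ge\frac{s}{(2+s)\epsilon_k}\ge\frac{s}{3\epsilon_k}=\frac1{6\eta WF_k}.
  \qedhere
\]
\end{proof}

\begin{theorem}\label{thm}
Algorithm~\ref{alg} stops with $K\le1+24M^2D_\infty^2\ln(n)/\epsilon^2$.
\end{theorem}
\begin{proof}
Let iteration $k$ be active. By~\eqref{eq:range}, we have
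$1/\epsilon_1\ge1/W\ge1/(6\eta W^2)$ and $F_j\le W$ for $1\le j\le k$. Summing
Lemma~\ref{lem:progress} gives $2/\epsilon>1/\epsilon_k\ge k/(6\eta W^2)$, that
is, $k<24W^2\ln(n)/\epsilon^2$.
\end{proof}

Thus, after $K+1$ calls to $\oracle$, drawing $\bm{c}_j$ with probability
$\lambda_j^\star$ gives an $(\alpha+\epsilon)$-metarounding of $\bm{x}$. This
completes the proof of the main result of~\cite{mht}, with the constant $24$ in
place of $32$.

\subsection{Further consequences}\label{sec:more}
The proof of Theorem~\ref{thm} bounded $F_k$ by $W$. Using
$F_k\le\alpha+\epsilon_k$ instead replaces one factor $W$ by $\alpha$.

\begin{corollary}\label{cor}
If $\epsilon\ge2W$, then $K=1$. Otherwise,
\[
  K\le1+\frac{24\,\alpha W\ln n}{\epsilon^2}
   +\frac{16\,W\ln n}{\epsilon}\Bigl\lceil\log_2\frac{2W}{\epsilon}\Bigr\rceil .
\]
\end{corollary}
\begin{proof}
The first claim follows from~\eqref{eq:range}. For the second, we may assume that
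some iteration is active, so that $2\eta W>1$. Fix $d>0$. By
Lemma~\ref{lem:progress}, the active iterations with $\epsilon_k\in(d,2d]$ are
consecutive, and $1/\epsilon_k$ grows by at least $1/(6\eta W(\alpha+2d))$ from
one to the next. It stays in an interval of length $1/(2d)$, so their number is
at most
\[
  1+3\eta W(\alpha+2d)/d\le 8\eta W+3\eta W\alpha/d .
\]
Sum over $d=2^j\epsilon/2$ for $0\le j<\lceil\log_2(2W/\epsilon)\rceil$. These
intervals cover $(\epsilon/2,W]$, and $\sum_d1/d\le4/\epsilon$.
\end{proof}

\emph{A linear factor is necessary.}
Let $\combset$ consist of the $n$ unit vectors, and take $\relaxset=\simplex{n}$,
$\alpha=1$, and $\bm{x}=\bm{1}/n$. Then $D_\infty=1$ and $W=M=n$. A
$(1+\epsilon)$-metarounding gives each vector probability at most
$(1+\epsilon)/n$, so $K+1\ge W/(1+\epsilon)$. For fixed $\epsilon$,
Corollary~\ref{cor} is therefore tight on this family up to logarithmic factors.
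The example also shows that $M$, which appears in Theorem~2 of~\cite{mht} but is
suppressed where that paper summarizes its bound, cannot be removed.

\emph{No solver is needed.}
All the proofs remain valid if we put $\bm{v}_1=\cb_1$, replace the later
minimizations by $\bm{v}_{k+1}=(\bm{v}_k+s\cb_{k+1})/(1+s)$ with $s$ as in
Lemma~\ref{lem:progress}, and output the coefficients of $\bm{v}_K$. This variant
needs to know $W$, but not $\alpha$.

\emph{Zero entries.}
If $\bm{x}$ has zero entries, run the algorithm on its support, and give every
other coordinate a cost $L$ in each query. We still have
$\bm{\ell}_k\cdot\bm{x}\le1$, so each answer costs at most $\alpha$. Being
integral, it vanishes outside the support once $L>\alpha$. If $\alpha$ is unknown,
start with $L=1$, and double $L$ and repeat the query whenever an answer does not
vanish there. This takes at most $1+\log_2\alpha$ extra calls in total.

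\section{Conclusion}
Splitting a convex step into an addition and a rescaling reduces the iteration
bound of Mitsuboshi, Hatano, and Takimoto to a few scalar inequalities. The same
inequalities show that the number of iterations of their algorithm is nearly
linear in $MD_\infty$.

\end{document}
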